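\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\flow}{f_{\mathrm{low}}}

\title{A Short Convergence Proof for a Multiple-Point Globalization Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of global convergence for the globalization
  strategy of \"{O}ztoprak and Birbil, which changes both the direction
  and the length of a rejected step. One induction shows that every trial
  step predicts a decrease of at least a fixed multiple of the squared
  gradient norm. Termination of the inner iterations and stationarity of
  the limit points both follow at once. The proof needs no upper bound on
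  the first trial step, and it also gives a convergence rate. We correct
  a reversed inequality in the hypotheses of the arXiv version of the
  theorem, and show by an example that a correction is necessary.

  \medskip\noindent
  \textbf{Keywords:} globalization strategy; Armijo condition; global
  convergence
\end{abstract}

\section{Introduction.}
\label{sec:intro}

A descent method must decide what to do when its trial step fails to
reduce the objective function sufficiently. A backtracking line search
shortens the step. \"{O}ztoprak and Birbil \cite{OB} instead use the
gradient at the failed point to build a new quadratic model, and try the
minimizer of that model next. Their method applies to the problem
\[
  \min_{x\in\RR^n} \ f(x).
\]
As in their analysis, we assume that $f$ is differentiable and bounded
below, say by $\flow$, and that $\nabla f$ is Lipschitz continuous with
constant $L>0$. Their main theorem states that, for suitable first trial
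steps, all limit points of the iterates are stationary.

In this note we give a simpler proof of that theorem. The original proof
bounds the predicted decrease of a trial step from below by a quantity
that decays with each rejection, and so it needs a second estimate to
control the number of rejections. We observe that no decay has to be
allowed. A step that predicts a large decrease can be rejected only if it
is long, and the successor of a long step again predicts a large
decrease. With the right constant, these two facts form an induction.

The closest earlier work is \cite{OB} itself, which contains the only
previous proof of the theorem that we know. Birbil, Martin, Onay and
\"{O}ztoprak \cite{BMOO} adapt the strategy to stochastic optimization.
They build at most one model per iteration, so their analysis does not
involve the inner loop. Donnini, Lapucci and Mansueto \cite{DLM} prove
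convergence and complexity results for curve searches. There the
direction also changes during backtracking, but the trial points lie on a
smooth curve that is fixed before the search starts.

The ingredients of our proof are known. That a rejected step cannot be
short is the classical argument for the Armijo rule \cite{Armijo,NW}, and
a similar induction is commonly used to bound a trust-region radius from
below \cite{CGT}. The eigenvalue bounds that we use follow from the
formulas stated in \cite{OB}. We verify them directly, by the known
reflection argument for Richard's inequality; see \cite{Dragomir} for
that inequality. Our contribution is the invariant of
Lemma~\ref{lem:inv}, which makes the remaining estimates of \cite{OB}
unnecessary.

Section~\ref{sec:algo} recalls the method, proves the theorem, and
compares the hypotheses and the proof with the original ones.
Section~\ref{sec:conc} concludes. All numbered references to \cite{OB},
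and all remarks on misprints, concern its arXiv version.

\section{The Strategy and Its Convergence.}
\label{sec:algo}

Fix $\rho,\eta\in(0,1)$. At the iterate $x_k$, the method generates trial
steps $s_k^0,s_k^1,\ldots$, and we write
\[
  f_k:=f(x_k), \qquad g_k:=\nabla f(x_k), \qquad
  y_k^t:=\nabla f(x_k+s_k^t)-g_k .
\]
It accepts the first trial step that passes the Armijo test
\begin{equation}
\label{eq:armijo}
  f(x_k+s_k^t)-f_k\leq\rho\, g_k\tr s_k^t .
\end{equation}
When $k$ and $t$ are fixed, we abbreviate $g_k$, $s_k^t$, $y_k^t$ and
$s_k^{t+1}$ to $g$, $s$, $y$ and $s^+$. A rejected step $s$ is replaced
by the minimizer $s^+$ of the model
\begin{equation}
\label{eq:model}
  d\mapsto g\tr d+\frac{d\tr(\sigma I+sy\tr)d}{\|s\|^2},
  \qquad\mbox{where}\quad
  2\sigma=\|s\|\Big(\|y\|+\frac{\|g\|}{\eta}\Big)-y\tr s ;
\end{equation}
see \cite[(11), (13), (17)]{OB}. The Hessian of this model is
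\begin{equation}
\label{eq:H}
  H=\mu I+\frac{(\|s\|\|y\|-y\tr s)I+sy\tr+ys\tr}{\|s\|^2},
  \qquad\mbox{where}\quad \mu:=\frac{\|g\|}{\eta\|s\|}.
\end{equation}
Lemma~\ref{lem:step} shows that $H$ is positive definite, so
$s^+=-H^{-1}g$. Algorithm~\ref{alg:main} summarizes the method. The
parallel implementation in \cite{OB} evaluates the same step from inner
products (see Appendix~\ref{app:formula}).

\begin{algorithm}[ht]
  \KwIn{$x_0\in\RR^n$ and $\rho,\eta\in(0,1)$}
  \For{$k=0,1,2,\ldots$}{
    Stop if $g_k=0$\;
    Choose $s_k^0$ and set $t=0$\;
    \While{$s_k^t$ fails \eqref{eq:armijo}}{
      $s_k^{t+1}=-H^{-1}g_k$, with $H$ as in \eqref{eq:H}\;
      $t=t+1$\;
    }
    $x_{k+1}=x_k+s_k^t$\;
  }
  \caption{The strategy of \"{O}ztoprak and Birbil}
  \label{alg:main}
\end{algorithm}

\subsection{Convergence Proof.}
\label{sec:proof}

Our only requirement on the first trial steps is that, for some
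$\lambda_0>0$ and all $k$,
\begin{equation}
\label{eq:first}
  -g_k\tr s_k^0\geq\lambda_0\|g_k\|^2 .
\end{equation}
We start with the effect of a single model step.

\begin{lemma}
\label{lem:step}
If $g\neq0$ and $s\neq0$, then $H$ is positive definite, and
\[
  \|s^+\|\leq\eta\|s\|, \qquad -g\tr s^+\geq\frac{\|g\|^2}{\mu+2L}.
\]
\end{lemma}

\begin{proof}
For any unit vector $v$, relation \eqref{eq:H} gives
\[
  v\tr Hv=\mu+\frac{\|s\|\|y\|-y\tr\big(s-2(v\tr s)v\big)}{\|s\|^2}.
\]
The vector $s-2(v\tr s)v$ is a reflection of $s$, so its norm is $\|s\|$.
By the Cauchy--Schwarz inequality, the numerator lies between $0$ and
$2\|s\|\|y\|\leq2L\|s\|^2$. The eigenvalues of the symmetric matrix $H$
thus lie in $[\mu,\mu+2L]$. Hence $\|s^+\|\leq\|g\|/\mu=\eta\|s\|$ and
$-g\tr s^+=g\tr H^{-1}g\geq\|g\|^2/(\mu+2L)$.
\end{proof}

Next comes the invariant. Its constant,
\[
  K:=\max\left\{\frac{1}{\lambda_0},\ \frac{4L}{\eta^2(1-\rho)}\right\},
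\]
depends on neither $k$ nor $t$.

\begin{lemma}
\label{lem:inv}
If $g_k\neq0$ and \eqref{eq:first} holds, then every trial step generated
at $x_k$ satisfies
\begin{equation}
\label{eq:inv}
  -g_k\tr s_k^t\geq\frac{\|g_k\|^2}{K}.
\end{equation}
\end{lemma}

\begin{proof}
The case $t=0$ follows from \eqref{eq:first}. Suppose that $s=s_k^t$
satisfies \eqref{eq:inv}, so that $s\neq0$, and that $s$ is rejected. The
failure of \eqref{eq:armijo}, the mean value theorem and the Lipschitz
condition give
\[
  \rho\,g\tr s<f(x_k+s)-f_k\leq g\tr s+L\|s\|^2 .
\]
Therefore $L\|s\|^2>(1-\rho)(-g\tr s)\geq(1-\rho)\|g\|^2/K$, and so
\[
  \mu^2=\frac{\|g\|^2}{\eta^2\|s\|^2}<\frac{LK}{\eta^2(1-\rho)}
  \leq\frac{K^2}{4}.
\]
Since also $2L\leq K/2$, we have $\mu+2L\leq K$. By
Lemma~\ref{lem:step}, the step $s^+$ satisfies \eqref{eq:inv}.
\end{proof}

\begin{theorem}
\label{thm:main}
Suppose that the first trial steps satisfy \eqref{eq:first}. Then every
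inner loop of Algorithm~\ref{alg:main} terminates, and
\begin{equation}
\label{eq:sum}
  \sum_k\|g_k\|^2\leq\frac{K}{\rho}\,(f_0-\flow).
\end{equation}
Consequently, either the algorithm stops at a stationary point, or
$g_k\to0$ and every limit point of $\{x_k\}$ is stationary.
\end{theorem}

\begin{proof}
Let $g_k\neq0$. By \eqref{eq:inv}, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:step}, every trial step generated at $x_k$ satisfies
\begin{equation}
\label{eq:squeeze}
  0<\|g_k\|/K\leq\|s_k^t\|\leq\eta^t\|s_k^0\|.
\end{equation}
This is impossible for large $t$, so some trial step is accepted. For
that step, \eqref{eq:armijo} and \eqref{eq:inv} give
$f_k-f_{k+1}\geq\rho\|g_k\|^2/K$. Summing over $k$ proves \eqref{eq:sum}.
If the algorithm does not stop, then $g_k\to0$, and by continuity
$\nabla f$ vanishes at every limit point.
\end{proof}

Two cost bounds come with this proof. By \eqref{eq:sum}, for each
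$\epsilon>0$ we have $\|g_k\|\leq\epsilon$ for some
$k\leq K(f_0-\flow)/(\rho\epsilon^2)$. If in addition
$\|s_k^0\|\leq M_0\|g_k\|$, then \eqref{eq:squeeze} allows at most
$\log(KM_0)/\log(1/\eta)$ rejections per iteration. In that case
$O(\epsilon^{-2})$ function and gradient evaluations suffice.

\subsection{Conditions on the First Trial Step.}
\label{sec:hyp}

The hypotheses of \cite[Theorem 2.1]{OB} are printed in
\cite[Lemma 2.3]{OB} as
\begin{equation}
\label{eq:printed}
  m_0\|g_k\|\leq\|s_k^0\|\leq M_0\|g_k\|
  \qquad\mbox{and}\qquad
  0\geq g_k\tr s_k^0\geq-\lambda_0\|g_k\|^2,
\end{equation}
with positive constants $m_0$, $M_0$ and $\lambda_0$. The last inequality
is the reverse of \eqref{eq:first}, and it is evidently a misprint. The
proof in \cite{OB} uses $-g_k\tr s_k^t\geq\lambda_t\|g_k\|^2$ for the
accepted step, and for $t=0$ this is exactly \eqref{eq:first}.

In fact, the theorem is false if \eqref{eq:printed} is read literally.
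Take $f(u,v)=\sin u$, $x_0=(0,0)$ and $s_k^0=(0,(-1)^k)$. At each
iteration $g_k=(1,0)$, the conditions \eqref{eq:printed} hold with
$m_0=M_0=\lambda_0=1$, and $s_k^0$ is accepted because both sides of
\eqref{eq:armijo} are zero. The iterates alternate between the
nonstationary points $(0,0)$ and $(0,1)$.

With the inequality corrected, the theorem of \cite{OB} is contained in
Theorem~\ref{thm:main}, which does not need the bound involving $M_0$.
Moreover, under \eqref{eq:printed} the correction matters only for first
trial steps that are accepted unchanged.

\begin{corollary}
\label{cor:rejected}
Suppose that $\|s_k^0\|\geq m_0\|g_k\|$ for all $k$, and that
\eqref{eq:first} holds whenever $s_k^0$ is accepted. Then the conclusions
of Theorem~\ref{thm:main} hold with $K$ replaced by
$K':=\max\{K,\,2L+1/(\eta m_0)\}$.
\end{corollary}

\begin{proof}
An accepted $s_k^0$ satisfies \eqref{eq:inv} with $K'$. For a rejected
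$s_k^0$ we have $\mu\leq1/(\eta m_0)$, so Lemma~\ref{lem:step} gives
\eqref{eq:inv} with $K'$ for $t=1$. The induction step of
Lemma~\ref{lem:inv} is valid for any constant at least
$4L/(\eta^2(1-\rho))$, so it extends this bound to all later trial steps.
The proof of Theorem~\ref{thm:main} now applies, with $t\geq1$ in
\eqref{eq:squeeze}.
\end{proof}

\subsection{Relationship with the Original Proof.}
\label{sec:compare}

Both proofs start from the spectrum of the model Hessian. From there,
\cite{OB} introduces numbers $\lambda_t$ with
$-g_k\tr s_k^t\geq\lambda_t\|g_k\|^2$ and makes two separate estimates.
The first shows that $\lambda_t\|g_k\|^2/\|s_k^t\|^2$ grows
geometrically, which contradicts an endless sequence of rejections. The
second is a recursion that leads to
\[
  \lambda_t\geq m_0\left(\frac{\eta}{1+2L\eta M_0}\right)^t .
\]
This bound tends to zero, so the concluding subsequence argument needs
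the number of rejections to be bounded uniformly in $k$. That uniformity
is left implicit in \cite{OB}, although it can be recovered from the
first estimate.

The recursion decays because it does not use the fact that a model step
is computed only after a rejection. Lemma~\ref{lem:inv} uses this fact at
every step. It thereby replaces both estimates and the uniformity
argument, and the constants $m_0$ and $M_0$ never enter the proof of
Theorem~\ref{thm:main}.

\section{Conclusion and Future Research.}
\label{sec:conc}

Convergence of the strategy of \"{O}ztoprak and Birbil follows from one
inequality, \eqref{eq:inv}, which a rejected step passes on to its
successor. The model enters only through the two bounds of
Lemma~\ref{lem:step}. The proof therefore remains valid when $H$ is
replaced by any symmetric matrix with eigenvalues in $[\mu,\mu+2L]$. It
would be interesting to learn whether this freedom helps in practice, for
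example in models that draw on several rejected points at once.

\appendix

\section{The Explicit Step Formula.}
\label{app:formula}

For completeness, we confirm that the inner product formula
\cite[(16)]{OB} gives the minimizer of \eqref{eq:model}. Put
$a=y\tr s+2\sigma$ and $\theta=a^2-\|s\|^2\|y\|^2$. For $g,s\neq0$ we
have $a>\|s\|\|y\|$, so $\sigma>0$ and $\theta>0$. The formula reads
\[
  s^+=-\frac{\|s\|^2}{2\sigma}(g+py+qs), \qquad
  p=\frac{\|s\|^2\,y\tr g-a\,s\tr g}{\theta}, \qquad
  q=\frac{\|y\|^2\,s\tr g-a\,y\tr g}{\theta}.
\]
Since $\|s\|^2H=2\sigma I+sy\tr+ys\tr$, we have
\[
  \|s\|^2H(g+py+qs)=2\sigma g+\big(s\tr g+ap+\|s\|^2q\big)y
  +\big(y\tr g+\|y\|^2p+aq\big)s .
\]
Substituting $p$ and $q$ makes the coefficients of $y$ and $s$ vanish.
Hence $Hs^+=-g$.

We follow the definitions of \cite[Section 2]{OB} where the later
pseudocode differs from them by misprints. Equation (21) of \cite{OB} has
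$s\tr s+2\sigma$ in place of $a$ in two coefficients. Algorithm~2 of
\cite{OB} starts its inner counter at $1$, and in its last line it adds
the new trial step to the previous trial point instead of $x_k$.

\end{document}
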